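# The Entropy of Projection Heads: Decodability, Invariance, and the Guillotine Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the guillotine effect for trained deep nonlinear networks of finite width. The networks have an analytic activation such as GELU or Swish, and all layers learn in the maximal-update scaling. We show that gradient flow, Langevin dynamics and noisy stop-gradient methods remove only a bounded amount of entropy per neuron from the Gaussian initialization. For the noisy methods this holds at all times, under weight decay. We then prove that, under any such budget, a linear probe on the backbone matches every Lipschitz probe on the head output, or on finitely many linear readouts of any layers. The norm of the linear probe is independent of the width and the data. Finally, we show that the advantage of the backbone can be total. In a latent-variable model, the trained backbone linearly solves every Lipschitz task on the latent variables, including those that the augmentations randomize. On the latter tasks the head output, every successful headless encoder, and all untrained features are asymptotically no better than a constant.

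## 1. Introduction

Self-supervised learning (SSL) applies an invariance loss to the output of a projection head and then uses the backbone below it (Chen et al., 2020). The gain from removing the head is called the guillotine effect (Bordes et al., 2023), and it is large. In a rotation task studied by Chaudhry (2026), a *linear* probe on the backbone reaches 52.3%, while an *MLP* probe on the head output reaches 43.6%.

The backbone trivially contains whatever information the output contains. This leaves two questions. Why should that information be linearly accessible? And why does training not make the backbone invariant too? Chaudhry (2026) shows that an invariant head has a singular metric along augmentation orbits, but takes the non-invariance of the backbone as a hypothesis. Both questions concern the weights that training actually reaches.

We answer them by tracking the *law* of the weights. At width $m$, training raises the probability of any event by at most a factor $e^{Bm}$, with $B$ independent of $m$ (Theorem 3.1). Under the initial law, the probability that a wide analytic layer loses a feature decays faster than every such exponential. Hence the trained backbone linearly decodes every Lipschitz probe of the network (Theorem 4.1). A narrow output can still become invariant within the budget. This yields a separation of the backbone from the head output, from headless training and from untrained features (Theorem 5.1).

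### 1.1. Related Work

The closest result on projection heads is by Xue et al. (2024). They show that linear networks reweight features across layers. They also show that a diagonal two-layer nonlinear network can keep an initial feature that its output drops, and note that weight decay removes this benefit. Gui et al. (2023) analyze a linear head on a fixed encoder, and Ouyang et al. (2025) give information-theoretic bounds. Analyses of collapse in non-contrastive learning use linear networks, specific data models or optimal linear predictors (Tian et al., 2021; Wen and Li, 2022; Arbel et al., 2026).

For general deep networks in the feature-learning regime, the preservation results we know are qualitative. Chen et al. (2025) prove that the features of a finite dataset stay linearly independent at infinite width; see also Nguyen and Pham (2023). Nikolaou et al. (2026) prove that transformers stay injective, because training preserves absolute continuity. Neither property bounds the norm of a decoder. Our change of measure is a quantitative form of the latter argument.

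Several ingredients are borrowed. The Langevin bound in Theorem 3.1(ii) is essentially due to Harel et al. (2025), who use it for generalization. The proof of (iii) is a shifted-noise coupling, as in Altschuler and Chewi (2023). Pricing representations by relative entropy appears in the Bayesian limit of Yang et al. (2023). We use the small-ball method of Mendelson (2015) and a Fourier argument in the style of Hornik (1991). Transfer through a learned latent subspace was studied for supervised two-layer networks by Damian et al. (2022).

## 2. Problem Setup and Notation

Let $P$ be a distribution on a standard Borel input space. We write $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The standard Gaussian measure in any dimension is $\gamma$, and $\tilde z=(z,1)$.

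The network starts with a *stem* $z_0=s_\vartheta(x)\in\mathbb R^q$ with $|z_0|\le1$. The stem may be any trainable model, or a fixed normalization of the input. It is followed by $N$ layers of width $m\ge\max(q,k)$ and an output in $\mathbb R^k$:

$$
z_\ell=m^{-1/2}\sigma(W_\ell\tilde z_{\ell-1})\quad(1\le\ell\le N),\qquad F=m^{-1/2}W_{N+1}z_N .
$$

The *backbone* representation is $z_L$ for some $1\le L\le N$, and the remaining layers form the *head*. All parameters $\theta$ are initialized from $\gamma$. In these coordinates, a learning rate of order $m$ is the maximal-update scaling (Yang and Hu, 2021), in which hidden features move by order one.

### 2.1. Motivating Intuition: The Price of Erasing a Direction

To shrink a layer's response to a unit direction $e$ by a factor $\varepsilon$, its $m$ weight vectors must typically satisfy $|w_j\cdot e|\lesssim\varepsilon$. Under $\gamma$ this has probability about $\varepsilon^m$. A $k$-dimensional output needs only $k$ such constraints. Invariance is therefore cheap at the output and expensive in the backbone.

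Bounds on the movement of the weights cannot see this. Erasing $e$ exactly moves the weights by about $\sqrt m$, which is the ordinary scale of feature learning.

### 2.2. The Entropy Budget

**Definition 2.1 (Budget).** A random parameter $\theta$ has *budget $B$ on an event $\Omega$* if, for every Borel set $E$,

$$
\Pr(\theta\in E,\ \Omega)\le e^{Bm}\gamma(E).
$$

**Theoretical assumptions (informal).** The activation is Lipschitz, analytic and not affine, and its second derivative is integrable. GELU, Swish, softplus and tanh qualify. The formal statement is Assumption 1 in Appendix A, and it is in force throughout. Sections 3 and 4 assume nothing about the data or the augmentations.

## 3. Entropy and Training Dynamics

**Theorem 3.1 (Training Has a Bounded Budget).** Let $\theta_0\sim\gamma$.

**(i) Noise-free flow.** Freeze the stem and fix a batch $x_1,\dots,x_n$. Let $\mathbf r=(r_1,\dots,r_n)$ be any $C^1$ function of the outputs $(F(x_i))_{i\le n}$, and let

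$$
\dot\theta=-\frac mn\sum_i D_\theta F(x_i)^\top r_i .
$$

Let $\Omega$ be the event that, on $[0,t]$, the flow exists, all $\|W_\ell\|\le\Lambda\sqrt m$, $\|D\mathbf r\|\le H$, and $\int_0^t n^{-1/2}|\mathbf r|\le R$. Then $\theta_t$ has budget

$$
c\,(R+Hkt/m)
$$

on $\Omega$, where $c$ depends only on $\sigma,N,\Lambda$. For the gradient flow of a fixed $C^2$ loss $\mathcal L\ge0$ of the outputs and any fixed $t$, there are $\Lambda,H,R$ independent of $m$ with $\Pr(\Omega)\ge1-(N+1)e^{-m}$.

**(ii) Langevin dynamics.** Let $\mathcal L(\theta)\ge0$ be smooth, let $\mathsf B$ be a Brownian motion, and let

$$
d\theta=-(\theta+\beta m\nabla\mathcal L)\,dt+\sqrt2\,d\mathsf B .
$$

For every $t$, $\theta_t$ has budget $\beta\mathcal L_0$ on $\Omega=\{\mathcal L(\theta_0)\le\mathcal L_0\}$. Moreover, $\Pr(\Omega,\ \mathcal L(\theta_t)>\mathcal L_0+1)\le e^{-\beta m}$.

**(iii) Arbitrary noisy updates.** Let $0<\eta\le1$ and

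$$
\theta_{i+1}=(1-\eta)\theta_i+\eta b_i+\sqrt{2\eta-\eta^2}\,\xi_i .
$$

Here $b_i$ is any update with $|b_i|\le R\sqrt m$, and $\xi_i\sim\gamma$ is independent of $b_i$ and of the past. For every $t$, $\theta_t$ has budget $8R^2+1$ on an event of probability at least $1-e^{-m}$.

Part (i) shows the role of the head. The Gauss–Newton part of the Hessian costs $Hkt/m$, which vanishes with the width when the loss sees a narrow output. The remaining cost depends on the total error signal $R$, and not on elapsed time.

In (iii), $\sqrt m$ is the natural size of a maximal update. The updates may involve minibatches, momentum, stop-gradients, predictors and moving-average teachers. Clipped noisy versions of SimCLR, BYOL, SimSiam and DINO are all covered.

## 4. Decodability: The Backbone Dominates Every Layer

Let $Z=(z_0,\dots,z_N,F)$ collect all layers. A *$p$-probe* is a function $\psi(CZ(x))$, where $C$ has $p$ rows, $\|C\|\le1$, and $\psi:\mathbb R^p\to[-1,1]$ is 1-Lipschitz. Other bounds follow by scaling. For $p\ge k$, this includes every Lipschitz probe on the head output.

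**Theorem 4.1 (Linear Decodability).** Fix $\sigma,N,B,p$ and $\varepsilon>0$. There are $M$ and $m_0$, depending on nothing else, with the following property. Let $m\ge m_0$, let $P$, the stem and $L\le N$ be arbitrary, and let $\theta$ have budget $B$ on $\Omega$. Then, with probability at least $\Pr(\Omega)-e^{-m}$, **every** $p$-probe $y$ of the network satisfies

$$
\min_{|v|\le M}\ \|y-v\cdot z_L\|_P\le\varepsilon .
$$

On the same event, all $\|W_\ell\|\le\Lambda\sqrt m$, where $\Lambda=3+\sqrt{2B+4}$.

The probe $y$ may depend on the trained weights, so it includes whatever the network has learned. The triangle inequality gives the following.

**Corollary 4.2 (Guillotine Inequality).** On that event, every downstream target $y^\star\in L^2(P)$ satisfies

$$
\min_{|v|\le M}\|y^\star-v\cdot z_L\|_P\ \le\ \inf_{p\text{-probes }y}\|y^\star-y\|_P+\varepsilon .
$$

Removing the head thus costs at most $\varepsilon$ on any task, even if the head is allowed a nonlinear probe. Since $|v|$ and $|z_L|$ are bounded, the number of labels needed to fit $v$ is independent of the width and the input dimension. The theorem also rules out collapse inside the wide layers: every Lipschitz function of $p$ readouts of the stem survives to the backbone, even if the output collapses.

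### 4.1. Orbit Compression

The constant $M$ is not explicit. For distances along augmentation orbits we obtain an explicit bound.

**Proposition 4.3 (Bounded Orbit Compression).** Let $\sigma=\tanh$ and $0<s<1$, and let $\theta$ have budget $B$ on $\Omega$. Fix any distribution of pairs $(x,x')$. With probability at least $\Pr(\Omega)-e^{-m}$,

$$
\mathbb E_{x,x'}\log\frac{|z_0(x)-z_0(x')|}{|z_L(x)-z_L(x')|}\le\frac{B+1+c_sL}{s},
$$

where $c_s$ depends only on $s$ and $0/0$ is read as $1$. For $q=1$ and $B\geq1$, some law of budget $B$ compresses all distances by a factor $e^{B-O(L)}$ with high probability.

This applies to discrete augmentations as well as continuous ones.

**Remark 4.4 (A ReLU Gap).** Theorem 4.1 fails for ReLU. For fixed $q$, a Gaussian ReLU unit vanishes on the whole unit ball with some probability $c_q>0$. Conditioning on this for all $m$ units of the first layer gives a law of budget $\log(1/c_q)$ whose backbone is constant.

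## 5. Invariance and the Guillotine Effect

We now show that the backbone can learn features which the loss removes from the output.

**Data.** Let $x\sim\mathcal N(0,I_d)$ and $u=U^\top x$, where the unknown $U\in\mathbb R^{d\times d_0}$ has orthonormal columns. Let $G\subset O(d_0)$ be a compact group acting irreducibly, such as sign flips on $\mathbb R$, quarter turns on $\mathbb R^2$, or rotations on $\mathbb R^3$. A second view is

$$
x'=Ugu+(I-UU^\top)\zeta,\qquad g\sim\mathrm{Haar}(G),\quad \zeta\sim\mathcal N(0,I_d).
$$

A *task* is a 1-Lipschitz function $y(u)$ with values in $[-1,1]$. It is a *pose task* if its average over every $G$-orbit is zero. For example, $\tanh(u_1)$ is a pose task whenever $-I\in G$. The best constant predictor of a pose task has error $\|y\|_P$.

**Loss.** For an encoder $E$ with values in $\mathbb R^{k'}$, we use a loss of VICReg type (Bardes et al., 2022; HaoChen and Ma, 2023):

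$$
\mathcal L_\lambda(E)=\frac{\lambda}{k'}\,\mathbb E|E(x)-E(x')|^2+\frac1{k'}\,|\operatorname{Cov}E-I|^2 .
$$

A collapsed encoder has loss $1$.

**Training.** The stem is a normalized linear map with weights $S\in\mathbb R^{q\times d}$, where $q\ge d_0$:

$$
z_0=\frac{Sx}{\sqrt{1+|S|^2+|Sx|^2}} .
$$

All parameters are trained together by the dynamics of Theorem 3.1(ii) on $\mathcal L_\lambda(F)$.

**Theorem 5.1 (Guillotine Separation).** Fix $\sigma,N,L,q,d_0,k,\beta$ and $\varepsilon>0$. There are $M$ and $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$, all $m\ge m_0(\lambda)$, and all $d,U,G$. At every time $t$, with probability at least $1-\varepsilon$, (a) and (b) hold.

- **(a) Backbone.** If $\mathcal L_\lambda(F)\le1/2$, then every task $y$ satisfies $\min_{|v|\le M}\|y-v\cdot z_L\|_P\le\varepsilon$.
- **(b) Head output.** Every pose task $y$ and every $M$-Lipschitz $\phi$ satisfy $\|y-\phi(F/\sqrt k)\|_P\ge\|y\|_P-\varepsilon$.

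Furthermore:

- **(c) No head.** The bound in (b) holds for $\phi(E/\sqrt{k'})$, where $E$ is any encoder, of any dimension $k'$, with $\mathcal L_\lambda(E)\le3$.
- **(d) No training.** Let $U$ be uniformly random, and let the feature map $E$ be independent of $U$. Every pose task satisfies
$$
\mathbb E_U\min_{|v|\le M}\|y-v\cdot E\|_P^2\ge\|y\|_P^2-2M\|E\|_P\sqrt{d_0/d}.
$$
- **(e) Pretraining succeeds.** There is $\beta_0=\beta_0(\sigma,N,q,d_0,k)$ such that, for $\beta\ge\beta_0$ and $m$ large in terms of $d$ and $\lambda$,
$$
\lim_{t\to\infty}\Pr\big(\mathcal L_\lambda(F)\le1/2\big)\ge1-e^{-m}.
$$

The same $M$ works for all $d$, $\lambda$, $m$ and $t$. To produce a nonconstant invariant, the stem must find the whole latent subspace, and the wide layers cannot then lose it. The effect persists under weight decay, after the initial weights have been forgotten.

## 6. Discussion and Conclusion

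A projection head lets the loss be satisfied at a bounded entropy cost per neuron. At that cost, a wide analytic backbone stays linearly universal for the features of the network, while the output can become as invariant as the loss demands.

These results have limits. The constants $M$ and $m_0$ come from compactness and may be very large. The proof shows that, at fixed accuracy, every probe is a function of boundedly many readouts of the stem and of its norm. So the theorem does not rank the wide layers against each other, or linear heads against nonlinear ones, and the dimension-dependent learning in Theorem 5.1 takes place in the stem. The separation is proved for Langevin dynamics, with no bound on the time needed in (e). The noise-free budget grows with the total error signal. We report no experiments.

**Future work.** The main open problems are explicit rates in Theorem 4.1, a polynomial pretraining time in Theorem 5.1, and budgets for noise-free steps of constant size.

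## Appendix A. Discussion on Theoretical Assumptions

### A.1. The Activation

**Assumption 1 (Analytic Activation).** There is $K\ge1$ with $|\sigma(0)|\le K$ and $\sup|\sigma^{(j)}|\le K^jj!$ for all $j\ge1$. Moreover, $\sigma''\in L^1(\mathbb R)$ and $\sigma''\not\equiv0$.

By Cauchy's estimates, the derivative bounds hold whenever $\sigma'$ is bounded and holomorphic in a strip around the real axis. This is true of the four examples in Section 2.

If all $\|W_\ell\|\le\Lambda\sqrt m$, each map $z_{\ell-1}\mapsto z_\ell$ is $K\Lambda$-Lipschitz, and $|Z|$ is bounded by a constant depending only on $K,N,\Lambda$.

### A.2. Standard Facts

The first three facts can be found in Boucheron et al. (2013), and the last in Bakry et al. (2014, Chapter 3).

**(F1)** If $f$ is $\Gamma$-Lipschitz, then $\operatorname{Var}_\gamma f\le\Gamma^2$ and $\gamma(f>\mathbb Ef+t)\le e^{-t^2/2\Gamma^2}$. A standard Gaussian matrix of size at most $m\times(m+1)$ has norm at most $(3+\sqrt{2A})\sqrt m$ with probability at least $1-e^{-Am}$.

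**(F2)** Let $Y=\sup_f\sum_{j\le m}f(w_j)$, with independent $w_j$ and a countable class of functions $0\le f\le1$. Then $Y$ is self-bounding, so $\Pr(Y\ge a)\le(e\,\mathbb EY/a)^a$ for $a\ge\mathbb EY$ (their Theorem 6.12).

**(F3)** For a $\Gamma$-Lipschitz $\chi$ and independent random signs $\epsilon_j$,

$$
\mathbb E\sup_g\sum_j\big[\chi(g(w_j))-\mathbb E\chi(g(w_j))\big]\le2\Gamma\,\mathbb E\sup_g\sum_j\epsilon_jg(w_j).
$$

**(F4)** Let $V$ be smooth with $e^{-V}$ integrable. Started from any density, the diffusion $d\theta=-\nabla V\,dt+\sqrt2\,d\mathsf B$ does not explode and converges in total variation to the normalization of $e^{-V}d\theta$. This measure is invariant.

## Appendix B. Proofs of Results

### B.1. Proof of Theorem 3.1 (Training Has a Bounded Budget)

**(i)** Let $X$ be the vector field. Its flow is a $C^1$ diffeomorphism wherever it is defined. By Liouville's formula and a change of variables, the law of $\theta_t$ restricted to $\Omega$ has density

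$$
\exp\int_0^t(\theta\cdot X-\operatorname{div}X)\,ds \tag{1}
$$

with respect to $\gamma$. The integral is taken along the unique trajectory ending at the given point.

Fix an input and a unit vector $e$. Put $f=e\cdot F$, $u_\ell=W_\ell\tilde z_{\ell-1}$ and $a_\ell=\partial f/\partial z_\ell$. On $\Omega$, the chain rule gives

$$
|a_\ell|\le c,\qquad |\partial f/\partial u_\ell|\le c/\sqrt m,\qquad |u_\ell|\le c\sqrt m,\qquad \|\partial u_\ell/\partial\theta\|\le c .
$$

Hence $|\nabla f|^2\le c/m$ and

$$
|\theta\cdot\nabla f|=\Big|f+\sum_\ell u_\ell\cdot\partial f/\partial u_\ell\Big|\le c .
$$

Each weight enters only one affine map, so its pure second derivative arises only through the activations. Summing over the weights,

$$
\Delta f=m^{-1/2}\sum_{\ell,j}a_{\ell j}\,\sigma''(u_{\ell j})\,|\nabla_\theta u_{\ell j}|^2 .
$$

Since $m^{-1/2}\sum_j|a_{\ell j}|\le|a_\ell|$, we get $|\Delta f|\le c$.

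Let $J$ stack the Jacobians $D_\theta F(x_i)$, so that $|J|^2\le cnk/m$. Then

$$
\operatorname{div}X=-\frac mn\Big[\operatorname{tr}(J^\top D\mathbf r\,J)+\sum_ir_i\cdot\Delta F(x_i)\Big].
$$

The integrand in (1) is therefore at most $c(mn^{-1/2}|\mathbf r|+Hk)$, which gives the stated budget.

For gradient flow, $r_i=n\,\partial\mathcal L/\partial F(x_i)$ and $\dot\theta=-m\nabla\mathcal L$. By (F1), with probability at least $1-(N+1)e^{-m}$, all initial norms are at most $5\sqrt m$. The initial outputs are then bounded, so $\mathcal L(\theta_0)\le\mathcal L_0$ for a constant $\mathcal L_0$. The identity $\int_0^s|\dot\theta|^2=m(\mathcal L(\theta_0)-\mathcal L(\theta_s))$ gives $|\theta_s-\theta_0|\le\sqrt{mt\mathcal L_0}$ for $s\le t$. Thus the flow exists, and $\Lambda=5+\sqrt{t\mathcal L_0}$ works. The outputs stay in a fixed compact set, which bounds $H$ and $R$.

**(ii)** The law of $\theta_0$ restricted to $\Omega$ is at most the measure $e^{\beta m(\mathcal L_0-\mathcal L)}\gamma$. This measure is invariant by (F4), so the same bound holds for $\theta_t$. Both claims follow.

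**(iii)** Put $a=1-\eta$ and $\varsigma^2=2\eta-\eta^2\ge\eta$. Write $\theta_i=Y_i+D_i$, where

$$
Y_0=\theta_0,\quad Y_{i+1}=aY_i+\varsigma\xi_i,\qquad D_0=0,\quad D_{i+1}=aD_i+\eta b_i .
$$

By convexity, $|D_i|\le R\sqrt m$. Let $\chi_i=(1-\eta(t-i))_+$ and $\hat\theta_i=Y_i+\chi_iD_i$. Then $\hat\theta_0=\theta_0$, $\hat\theta_t=\theta_t$, and

$$
\hat\theta_{i+1}=a\hat\theta_i+\varsigma(\xi_i+h_i),\qquad \varsigma h_i=\chi_{i+1}\eta b_i+(\chi_{i+1}-\chi_i)aD_i .
$$

Each $h_i$ is known before $\xi_i$ is drawn, and $|h_i|^2\le4\eta R^2m$. At most $2/\eta$ of the $h_i$ with $i<t$ are nonzero, so $\sum_{i<t}|h_i|^2\le8R^2m$.

Let $T=\sum_{i<t}(h_i\cdot\xi_i+|h_i|^2/2)$. Under the probability measure $e^{-T}\Pr$, the vectors $\xi_i+h_i$ are independent standard Gaussians, independent of $\theta_0$. Hence $\hat\theta_t\sim\gamma$ under that measure, and $\theta_t$ has budget $B=8R^2+1$ on $\{T\le Bm\}$. Finally, $\mathbb E\exp(T-\sum|h_i|^2)=1$, so $\Pr(T>Bm)\le e^{-m}$. ∎

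### B.2. The Lifting Lemma

The key estimate is that a Gaussian layer fails to be linearly universal only with probability $e^{-Am}$, where $A$ is as large as we wish.

**Lemma B.1 (Lifting).** Fix $A,\varepsilon>0$, $\rho\ge1$ and $p$. Fix a compact set $\mathcal C$ of continuous functions on $Q=[-\rho,\rho]^p\times[0,\rho^2]$. There are $M,m_0$ such that the following holds for every $P$, every $n$, every map $h$ into $\mathbb R^n$ with $|h|\le\rho$, and every $m\ge m_0$.

Let $z=m^{-1/2}\sigma(W\tilde h)$ with $W\sim\gamma$. With probability at least $1-e^{-Am}$, every $y=\Psi(Ch,|h|^2)$ with $\Psi\in\mathcal C$ and $\|C\|\le1$ satisfies

$$
\min_{|v|\le M}\|y-v\cdot z\|_P\le\varepsilon .
$$

*Proof.* Put $\tilde\rho=\sqrt{1+\rho^2}$. For $\|\alpha\|_P\le1$, define

$$
g_\alpha(w)=\mathbb E_x[\alpha(x)\sigma(w\cdot\tilde h(x))].
$$

If $w_j$ are the rows of $W$, then $|\mathbb E_x[\alpha z]|^2=\frac1m\sum_jg_\alpha(w_j)^2$. By the minimax theorem,

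$$
\min_{|v|\le M}\|y-v\cdot z\|_P=\sup_{\|\alpha\|_P\le1}\Big(\langle\alpha,y\rangle-M|\mathbb E_x[\alpha z]|\Big). \tag{2}
$$

Constants below depend only on $\sigma$ and the fixed quantities in the lemma.

**Step 1: universality.** We show that there is $M_1\geq1$ such that, for all such $\alpha$ and $y$,

$$
\langle\alpha,y\rangle\le\varepsilon/2+M_1\|g_\alpha\|_{L^2(\gamma)}. \tag{3}
$$

For $a\in\mathbb R^p$ and $b\in\mathbb R$, let $f_{a,b}(t,s)=\mathbb E\,\sigma(a\cdot t+b+\sqrt{1+s}\,\zeta)$ with $\zeta\sim\mathcal N(0,1)$. We claim that these functions span a dense subspace of $C(Q)$.

Suppose a finite signed measure $\nu$ on $Q$ annihilates them. Differentiating twice in $b$ and taking the Fourier transform in $b$ gives

$$
\widehat{\sigma''}(\omega)\int e^{i\omega a\cdot t-\omega^2(1+s)/2}\,d\nu(t,s)=0 .
$$

The continuous function $\widehat{\sigma''}$ is nonzero on an interval that avoids $0$. Therefore $\int e^{ia\cdot t-\tau s}d\nu=0$ for all $a$ and for all $\tau$ in an interval. By analyticity this holds for all complex $\tau$. Imaginary $\tau$ gives $\hat\nu=0$, which proves the claim.

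By compactness of $\mathcal C$, finitely many linear combinations of the $f_{a,b}$ approximate every $\Psi\in\mathcal C$ within $\varepsilon/2$. With $\xi=(C^\top a,b)$, a Gaussian shift gives

$$
f_{a,b}(Ch,|h|^2)=\mathbb E_w\big[\sigma(w\cdot\tilde h)\,e^{w\cdot\xi-|\xi|^2/2}\big].
$$

By Cauchy–Schwarz, $|\langle\alpha,f_{a,b}(Ch,|h|^2)\rangle|\le e^{(|a|^2+b^2)/2}\|g_\alpha\|_{L^2(\gamma)}$. This proves (3).

**Step 2: anti-concentration, uniformly in the dimension.** Set $\varepsilon_1=\varepsilon/(2M_1)$ and $\kappa=e^{-2A-1}/4$. We show that there is $\delta>0$ with

$$
\|g_\alpha\|_{L^2(\gamma)}\ge\varepsilon_1\ \Longrightarrow\ \gamma(|g_\alpha|\le\delta)\le\kappa. \tag{4}
$$

For unit vectors $e_i$ and $j\ge1$, Assumption 1 gives

$$
|\partial_{e_1}\cdots\partial_{e_j}g_\alpha|\le(K\tilde\rho)^jj!. \tag{5}
$$

Let $V$ be the span of the top $D$ eigenvectors of $\mathbb E_x\tilde h\tilde h^\top$, padding $h$ with zeros if necessary. For a unit vector $e\perp V$,

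$$
|\partial_eg_\alpha|\le K\|e\cdot\tilde h\|_P\le K\tilde\rho/\sqrt D .
$$

So the function $\mathsf n(w_\perp)=\|g_\alpha(\cdot,w_\perp)\|_{L^2(\gamma_V)}$ is $K\tilde\rho/\sqrt D$-Lipschitz, and $\mathbb E\,\mathsf n^2\ge\varepsilon_1^2$. By (F1) and Chebyshev's inequality, a sufficiently large constant $D$ ensures $\gamma(\mathsf n<\varepsilon_1/2)\le\kappa/2$.

It remains to find $\delta$ such that every $g$ on $\mathbb R^D$ satisfying (5) and $\|g\|_{L^2(\gamma)}\ge\varepsilon_1/2$ has $\gamma(|g|\le\delta)\le\kappa/2$. Suppose there is none, and take such functions $g_i$ with $\gamma(|g_i|\le1/i)>\kappa/2$.

Each $g_i$ is at most $1$ in absolute value somewhere in a fixed ball, so $|g_i(w)|\le c(1+|w|)$. A subsequence converges locally uniformly, with all derivatives, to a function $g$ satisfying (5). Thus $g$ is real analytic. Dominated convergence gives $\|g\|_{L^2(\gamma)}\ge\varepsilon_1/2$. But $g$ vanishes on the limit superior, along the subsequence, of the sets $\{|g_i|\le1/i\}$. This set has measure at least $\kappa/2$, which is impossible for a nonzero analytic function. This proves (4).

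**Step 3: uniformity in $\alpha$.** Let $\mathcal A=\{\|\alpha\|_P\le1:\|g_\alpha\|_{L^2(\gamma)}\ge\varepsilon_1\}$. Let $\chi:\mathbb R\to[0,1]$ be $2/\delta$-Lipschitz, equal to $1$ on $[-\delta/2,\delta/2]$ and to $0$ outside $[-\delta,\delta]$. Put

$$
Y=\sup_{\alpha\in\mathcal A}\sum_j\chi(g_\alpha(w_j)).
$$

By continuity, the supremum may be taken over a countable set. By (4) and (F3),

$$
\mathbb EY\le\kappa m+\frac4\delta\,\mathbb E\Big\|\sum_j\epsilon_j\sigma(w_j\cdot\tilde h)\Big\|_P\le\kappa m+\frac{4K(1+\tilde\rho)}{\delta}\sqrt m\le2\kappa m
$$

for $m\ge m_0$. Now (F2) gives $\Pr(Y\ge m/2)\le(4e\kappa)^{m/2}=e^{-Am}$.

Suppose $Y<m/2$. For every $\alpha\in\mathcal A$, at least half of the neurons have $|g_\alpha(w_j)|>\delta/2$, so $|\mathbb E_x[\alpha z]|\ge\delta/\sqrt8$. Take $M=\sqrt8\,\delta^{-1}\sup_{\Psi\in\mathcal C}\|\Psi\|_\infty$. The bracket in (2) is then nonpositive for $\alpha\in\mathcal A$. For all other $\alpha$, it is at most $\varepsilon$ by (3). ∎

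### B.3. Proof of Theorem 4.1 (Linear Decodability)

It suffices to prove the conclusion, with error $4\varepsilon$, outside a set of $\gamma$-measure at most $e^{-(B+1)m}$. So let $\theta\sim\gamma$, condition on the stem, and put $A=B+2$.

By (F1), all $\|W_\ell\|\le\Lambda\sqrt m$, except with probability $(N+1)e^{-Am}$. On this *norm event*, $|Z|\le\rho$ for a constant $\rho\geq1$.

**Step 1: a net of probes.** The matrices $C$ lie in the unit ball of a normed space of dimension at most $p(N+2)m$. The functions $\psi$, restricted to the ball of radius $\rho$, form a compact family. Hence there is a constant $A_1$ and a set of at most $e^{A_1m}$ pairs $(\psi,C)$ that approximates every probe uniformly within $\varepsilon$ on the norm event.

**Step 2: each probe depends on few coordinates of the stem.** Fix a pair in the net, and fix $W_2,\dots,W_{N+1}$ satisfying the norm bounds. Let $V\subset\mathbb R^q$ be spanned by the top $D$ eigenvectors of $\mathbb E_xz_0z_0^\top$ (all of them if $q\le D$) and by the rows of the block of $C$ acting on $z_0$. Then $\dim V\le D+p$, and $\|e\cdot z_0\|_P^2\le1/D$ for unit $e\perp V$.

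Write $z_0=t+z_\perp$ with $t\in V$, and split $W_1\tilde z_0=W^V\tilde t+W^\perp z_\perp$. The probe has the form

$$
y=f\big(t,\ m^{-1/2}\sigma(W^V\tilde t+W^\perp z_\perp)\big),
$$

where $|f|\le1$ and $f$ is $\Gamma$-Lipschitz for a constant $\Gamma=\Gamma(K,N,\Lambda)$. Fix $W^V$. The average of $y$ over $W^\perp$ is $\hat y=\Psi(t,|z_\perp|)$, where

$$
\Psi(t,\tau)=\mathbb E_{\zeta\sim\mathcal N(0,I_m)}f\big(t,\ m^{-1/2}\sigma(W^V\tilde t+\tau\zeta)\big).
$$

If $\|W^V\|\le\Lambda\sqrt m$, then $\Psi$ is $\Gamma(1+K+K\Lambda)$-Lipschitz.

Applying (F1) for each $x$ gives $\mathbb E_{W^\perp}\|y-\hat y\|_P^2\le\Gamma^2K^2/m$. For any perturbation $\Delta$ of $W^\perp$, we have $\|\Delta z_\perp\|_P\le|\Delta|/\sqrt D$. Thus $\|y-\hat y\|_P$ is a $\Gamma K/\sqrt{mD}$-Lipschitz function of $W^\perp$. For large $m$, (F1) gives

$$
\Pr\big(\|y-\hat y\|_P>\varepsilon\big)\le\exp\Big(-\frac{\varepsilon^2Dm}{8\Gamma^2K^2}\Big).
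$$

Choose the constant $D$ so that this is at most $e^{-(A+A_1)m}$, and take a union bound over the net.

Now $|z_\perp|=\sqrt{|z_0|^2-|t|^2}$. So, on the norm event and outside a further event of probability $e^{-Am}$, every probe is within $2\varepsilon$ of a function

$$
\Psi'(C'z_0,|z_0|^2),\qquad \Psi'(t,s)=\Psi\big(t,\sqrt{(s-|t|^2)_+}\big).
$$

Here $C'$ has $D+p$ rows, each zero or part of an orthonormal basis of $V$. By Arzelà–Ascoli, all these $\Psi'$ lie in one compact set $\mathcal C$.

**Step 3: passage to the backbone.** Apply Lemma B.1 with $h=z_0$ and this $\mathcal C$. Every probe is then within $3\varepsilon$ of some $v_1\cdot z_1$ with $|v_1|\le M_1$.

For $\ell=2,\dots,L$, condition on the earlier layers satisfying their norm bounds. Apply the lemma with $h=z_{\ell-1}$, $p=1$, accuracy $\varepsilon/N$, and the single function $(t,s)\mapsto M_{\ell-1}t$. This gives a constant $M_\ell$ such that every $v\cdot z_{\ell-1}$ with $|v|\le M_{\ell-1}$ is within $\varepsilon/N$ of some $v'\cdot z_\ell$ with $|v'|\le M_\ell$.

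Take $M=\max_{\ell\le N}M_\ell$. The total error is at most $4\varepsilon$. The total failure probability is at most $(2N+2)e^{-Am}\le e^{-(B+1)m}$ for large $m$. ∎

### B.4. Proof of Proposition 4.3 (Bounded Orbit Compression)

Let $\theta\sim\gamma$, fix a pair, and put $\Delta_\ell=|z_\ell(x)-z_\ell(x')|$, with $\Delta_0>0$. Given the earlier layers, the preactivation pairs $(u_j,u_j')$ of layer $\ell$ are independent across $j$. They are centered Gaussian with variances at most $2$, and $u_j-u_j'\sim\mathcal N(0,\Delta_{\ell-1}^2)$.

By AM–GM and the identity $\tanh u-\tanh u'=\sinh(u-u')/(\cosh u\cosh u')$,

$$
\Delta_\ell^m\ge\prod_j\frac{|u_j-u_j'|}{\cosh u_j\cosh u_j'} .
$$

A standard Gaussian has finite negative moments of every order below $1$, and $\cosh u_j$ has bounded moments of all orders. Hölder's inequality therefore bounds the conditional expectation of $(\Delta_{\ell-1}/\Delta_\ell)^{sm}$ by $e^{c_sm}$, with $c_s\geq0$. Hence $\mathbb E_\gamma(\Delta_0/\Delta_L)^{sm}\le e^{c_sLm}$.

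By Jensen's inequality over pairs and Markov's inequality, the stated bound fails on a set of $\gamma$-measure at most $e^{-(B+1)m}$. The budget gives the first claim.

For the second claim, condition each non-bias weight of the first layer to lie in the centered interval of Gaussian measure $e^{-B}$. This law has budget $B$ and gives $\Delta_1\le ce^{-B}\Delta_0$. With high probability, each later layer is 3-Lipschitz. ∎

### B.5. Proof of Theorem 5.1 (Guillotine Separation)

**Preliminaries.** Let $\Pi f(x)=\mathbb E[f(x')\mid x]$. This is the orthogonal projection onto the $G$-invariant functions of $u$, so

$$
\mathbb E|f(x)-f(x')|^2=2\|f-\Pi f\|_P^2. \tag{6}
$$

For a function with Hermite expansion $f=\sum_jf_j$, define the Riesz transform $\mathcal Rf=\sum_{j\ge1}j^{-1/2}\nabla f_j$. It commutes with rotations. For every orthogonal projection $Q$ of $\mathbb R^d$,

$$
\|\mathcal Rf\|_P^2=\operatorname{Var}f,\qquad \operatorname{Var}\,\mathbb E[f\mid Qx]\le\|Q\mathcal Rf\|_P^2\le\|Q\nabla f\|_P^2. \tag{7}
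$$

Indeed, in a Hermite basis adapted to $Q$, the middle term is $\sum_{\mu\ne0}(|\mu_Q|/|\mu|)\hat f_\mu^2$. Here $|\mu|$ is the total degree and $|\mu_Q|$ is the degree in the coordinates of $Q$. For vector-valued functions we sum over the coordinates.

At initialization, $\mathbb E\|F\|_P^2\le ck/m$. Also $\mathcal L_\lambda(F)\le1+(4\lambda\|F\|_P^2+\|F\|_P^4)/k$. So $\Omega=\{\mathcal L_\lambda(\theta_0)\le2\}$ has probability tending to $1$ as $m\to\infty$, uniformly in $d,U,G$. By Theorem 3.1(ii), $\theta_t$ has budget $2\beta$ on $\Omega$. Its loss is at most $3$ on $\Omega$, except with probability $e^{-\beta m}$.

**(a)** Put $\bar S=S/\sqrt{1+|S|^2}$ and $\chi(a)=a/\sqrt{1+|a|^2}$, so that $z_0=\chi(\bar Sx)$. On the norm event of Theorem 4.1, $F$ is a $\Gamma$-Lipschitz function of $\bar Sx$, where $\Gamma=\Gamma(\sigma,N,\beta)$.

Suppose $\mathcal L_\lambda(F)\le1/2$ and $\lambda\ge2$. The covariance term gives $\operatorname{Var}F\ge k/4$, and (6) gives $\|F-\Pi F\|_P^2\le k/(4\lambda)$. Hence $\operatorname{Var}\Pi F\ge k/8$.

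The symmetric matrix $\sum_i\mathbb E[(\mathcal R\Pi F_i)(\mathcal R\Pi F_i)^\top]$ is supported on the range of $U$ and commutes with $G$. Its eigenspaces there are $G$-invariant, so by irreducibility it equals $(\operatorname{Var}\Pi F/d_0)\,UU^\top$.

Let $Q$ project onto the right singular vectors of $\bar S$ with singular value below $\tau$, including the kernel. By (7),

$$
\sqrt{\frac{k}{8d_0}}\,|QU|\le\|Q\mathcal R\Pi F\|_P\le\|Q\nabla F\|_P+\|F-\Pi F\|_P\le\sqrt k\Big(\Gamma\tau+\frac1{2\sqrt\lambda}\Big).
$$

Choose $\tau$ small and $\lambda_0$ large, in terms of $\Gamma,d_0,\varepsilon$, so that $|QU|\le\varepsilon/3$. Let $T=U^\top(I-Q)\bar S^+$. Then

$$
\|T\|\le1/\tau,\qquad \|u-T\bar Sx\|_P=|QU|\le\varepsilon/3 .
$$

Put $\varrho=6/\varepsilon$, and let $\pi$ be the metric projection onto the ball of radius $\varrho/\sqrt{1+\varrho^2}$. For a task $y$, define $\psi(z)=y(T\chi^{-1}(\pi z))$. This function is bounded by $1$ and is $(1+\varrho^2)^{3/2}/\tau$-Lipschitz.

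We have $\psi(z_0)=y(T\bar Sx)$ unless $|\bar Sx|>\varrho$, which has probability at most $\varrho^{-2}$. Hence $\|y(u)-\psi(z_0)\|_P\le2\varepsilon/3$. Theorem 4.1, with $p=q$ and after rescaling $\psi$, approximates $\psi(z_0)$ within $\varepsilon/3$ by a linear probe. Its norm bound $M$ does not depend on $\lambda,d,m$ or $t$.

**(b), (c)** Let $\mathcal L_\lambda(E)\le3$ and $f=\phi(E/\sqrt{k'})$. By (6), $\|f-\Pi f\|_P^2\le3M^2/(2\lambda)$. A pose task is orthogonal to $\Pi f$, so

$$
\|y-f\|_P\ge\|y-\Pi f\|_P-\|f-\Pi f\|_P\ge\|y\|_P-M\sqrt{3/(2\lambda)} .
$$

Increase $\lambda_0$ to at least $3M^2/(2\varepsilon^2)$. This proves (c), and (b) is the case $E=F$.

**(d)** A pose task is a mean-zero function of $u$ with $\|y\|_P\le1$. By (7), $|\mathbb E_x[yE]|\le\|UU^\top\mathcal RE\|_P$. Since $\mathbb E_U[UU^\top]=(d_0/d)I$,

$$
\mathbb E_U|\mathbb E_x[yE]|^2\le(d_0/d)\|E\|_P^2 .
$$

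The claim follows from $\|y-v\cdot E\|_P^2\ge\|y\|_P^2-2M|\mathbb E_x[yE]|$.

**(e)** We show that, for large $m$,

$$
\gamma(\mathcal L_\lambda\le1/4)\ge e^{-B_0m}, \tag{8}
$$

with $B_0$ independent of $d$ and $\lambda$. By (F4), the limiting probability that $\mathcal L_\lambda>1/2$ is then at most $e^{-\beta m/2}/e^{-\beta m/4-B_0m}$. So $\beta_0=4(B_0+1)$ suffices.

Let $S_*$ be $U^\top$ padded with zero rows. First fix the stem at $S_*$, and take Gaussian $W=(W_1,\dots,W_N)$. Given the previous layer, $z_\ell(x)\cdot z_\ell(x')$ is an average of $m$ independent terms, whose law depends only on the previous $2\times2$ Gram matrix. The law of large numbers, applied layer by layer, gives the usual kernel limit (Daniely et al., 2016): $z_N(x)\cdot z_N(x')$ converges in probability to a bounded deterministic kernel $\mathsf K$. This kernel depends only on $(|u|,|u'|,u\cdot u')$, where $u'=U^\top x'$. Fourth moments are uniformly bounded, so the convergence also holds in $L^2(\gamma\otimes P\otimes P)$.

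The integral operator $\mathsf K$ preserves radial functions of $u$. It is also injective on them. Indeed, if $\mathsf K\alpha=0$, then $\mathbb E_x[\alpha z_N]\to0$ in probability. Theorem 4.1 with $B=0$ and $L=N$ then shows that $\alpha$ is orthogonal to every bounded Lipschitz function of $z_0$. Since $z_0$ determines $u$, we get $\alpha=0$.

The image of the radial functions is thus infinite-dimensional. We can therefore choose a radial $\mathbb R^k$-valued $\alpha$ such that $F^*=\mathsf K\alpha$ has covariance $I$. This choice does not involve $d$, $G$ or $\lambda$, and $\mathcal L_\lambda(F^*)=0$.

Let $W^*=\sqrt m\,\mathbb E_x[\alpha z_N^\top]$, a function of $W$. In probability,

$$
|W^*|^2/m\to\mathcal E:=\sum_i\langle\alpha_i,\mathsf K\alpha_i\rangle .
$$

With $W_{N+1}=W^*+W'$ and independent $W'\sim\gamma$, we also have $\|F-F^*\|_P\to0$ in probability.

With probability tending to $1$, this network is Lipschitz in $z_0$ with a constant independent of $m$. Moreover, $z_0$ is continuous in $S$ as an element of $L^2(P)$. So there is a ball $\mathcal B$ around $S_*$, independent of $m$, such that with probability tending to $1$ the loss is at most $1/4$ for all $S\in\mathcal B$.

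Let $E_W$ be the set of output matrices with this last property. For large $m$, a set of $W$ of measure at least $1/2$ satisfies both $\gamma(E_W-W^*)\ge1/2$ and $|W^*|^2\le(\mathcal E+1)m$. A Gaussian shift and Cauchy–Schwarz give

$$
\gamma(E_W)\ge\gamma(E_W-W^*)^2\,e^{-|W^*|^2}.
$$

Therefore $\gamma(\mathcal L_\lambda\le1/4)\ge\frac18\gamma(\mathcal B)\,e^{-(\mathcal E+1)m}$. Since $\gamma(\mathcal B)>0$ does not depend on $m$, this proves (8) with $B_0=\mathcal E+2$. ∎
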